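# Fisher's Criterion on Similarities Eliminates Feature Suppression Among Independent Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In self-supervised contrastive learning, strong factors of variation can keep an encoder from learning weaker ones. We show that this competition disappears when Fisher's discriminant ratio is applied to the similarity of a pair instead of the embedding vectors. The criterion uses two views and has an unbiased estimate from any batch of at least two sources. Consider independent factors with arbitrary distributions, augmentations and strengths, each with a finite optimal value. We prove that the optimal encoders are exactly the orthogonal direct sums of the encoders that would be learned from each factor alone. A stability theorem bounds the linear-readout error by the objective deficit, with sample size polynomial in the number of factors. Conversely, among convex analytic pairwise losses of subexponential growth, no other loss has the direct-sum property. In an explicit model with $k+1$ attributes, the criterion recovers every attribute with $k+1$ output coordinates. Every criterion based on pooled scatter matrices, including Fisher Contrastive Learning, needs exponentially many coordinates for the same guarantee.

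## 1. Introduction

An image of a white blood cell records several things at once, including the staining, the illumination and the shape of the nucleus. A pretrained encoder helps in diagnosis only if it keeps the subtle attributes along with the conspicuous ones, and it is trained before any label says which of them matter. Wu et al. (2026) met this problem in the diagnosis of acute promyelocytic leukemia. They proposed Fisher Contrastive Learning (FCL), which maximizes the ratio of between-source to within-source scatter of the embeddings.

Their recovery theorem shows that whitened FCL selects the leading eigenspace of a conditional-expectation operator. They also point out that VICReg selects the same space, and that nonlinear functions of a strong factor can take the place of a weaker factor in it. The question behind their work therefore remains open: is there a Fisher-type contrastive criterion under which one factor provably cannot suppress another?

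### 1.1 Feature Suppression

Chen, Luo and Li (2021) showed experimentally that adding an independent, easily learned factor to the data can stop a contrastive encoder from learning the original content. Robinson et al. (2021) and Xue et al. (2023) analyzed the effect for InfoNCE and for linear models.

There are two obstacles to removing it. First, criteria built from second moments select leading eigenfunctions (HaoChen et al., 2021; Luthra et al., 2026), and products and harmonics of strong factors can fill the embedding. Second, criteria built from instance discrimination saturate once the strong factors identify the source. The associated information bounds require sample sizes exponential in the shared information (Ozair et al., 2019; McAllester and Stratos, 2020).

Existing recovery theorems for nonlinear encoders restrict the latent model. Sprekeler, Zito and Wiskott (2014) remove harmonics sequentially for one-dimensional sources in continuous time. Klindt, LeCun and Balestriero (2026) prove linear recovery for Gaussian factors of equal strength, and report that harmonics displace weak factors when strengths differ enough. Rusak et al. (2025) and Mikulasch and Zenke (2026) allow unequal strengths, but need a parametric family for the conditional law of the views and work with population contrastive or information objectives.

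### 1.2 The Fisher Similarity Criterion

We treat positive and negative pairs as two classes and the similarity as a scalar discriminant. The criterion compares the difference of the two class means with the variance of the similarity over positive pairs.

Objectives of this kind have been used in metric learning (Kumar, Carneiro and Reid, 2016; Silva et al., 2021) and generative modeling (Mroueh and Sercu, 2017). Ours is a boundary case of the relative predictive coding family of Tsai et al. (2021), in which the quadratic penalty on negative pairs is set to zero. Those methods penalize the dispersion of both classes. What is new here is the theory, which also shows that the penalty on negative pairs must be absent.

The paper makes three contributions.

1. We prove an exact direct-sum theorem for independent factors, with no parametric model and no eigenvalue separation (Theorem 4.1).
2. We prove linear recovery for approximate and empirical maximizers, with polynomial sample size (Theorem 4.3 and Corollary 4.4). This gives an exponential separation in width from all scatter criteria (Theorem 5.2).
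3. We prove that the direct-sum property characterizes the criterion within a broad class of pairwise losses (Theorem 4.6).

The main tool is the decomposition of Hoeffding (1948), used as in the variance inequality of Efron and Stein (1981).

Section 2 describes a motivating model and Section 3 fixes notation. Section 4 states the main results, Section 5 applies them to explicit models, and Section 6 discusses their limits. The supplement contains the proofs.

## 2. A Weak Attribute Among Strong Ones

Let $k\ge4$ be even, and let a source consist of $k+1$ independent uniform signs. Each view flips the signs independently, at rates chosen so that two views $X,X'$ of one source satisfy

$$
\mathbb E X_0X_0'=\tfrac12,\qquad \mathbb E X_iX_i'=\rho:=4^{-1/k}\quad(1\le i\le k). \tag{1}
$$

Both obstacles occur here. A product of $j$ strong signs has correlation $\rho^j$ across views. This exceeds $1/2$ when $j<k/2$, so exponentially many redundant features are more stable than $X_0$. Also, by Hoeffding's inequality, comparing $\sum_{i\ge1}x_ix_i'$ with $k/4$ identifies all positive pairs among $N$ sources, except with probability at most $2N^2e^{-k/32}$. Instance discrimination can thus be solved without $X_0$.

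## 3. Preliminaries

### 3.1 Two-view models and scatter criteria

A *model* is a triple $(U,X,X')$ on standard Borel spaces in which the views $X,X'$ are conditionally independent and identically distributed given the source $U$. Write $P$ for the law of $X$, $P_+$ for the law of $(X,X')$, and $\widetilde X$ for a view of an independent source. Put

$$
Th=\mathbb E\{h(X)\mid U\},\qquad Kh=T^*Th=\mathbb E\{h(X')\mid X\},
$$

so that $0\preceq K\preceq I$. We write $L_0^2(P)$ for the centered square-integrable functions.

An encoder $f$ has scatter matrices $B_f=\operatorname{Cov}(Tf)$ and $W_f=\mathbb E\operatorname{Cov}\{f(X)\mid U\}$. A *scatter criterion* is an objective, possibly with constraints, that depends on $f$ only through $(\mathbb Ef,B_f,W_f)$. Examples are the spectral loss of HaoChen et al. (2021), the population form of VICReg (Bardes, Ponce and LeCun, 2022), and the FCL score

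$$
J(f)=\operatorname{tr}\{(W_f/2+\lambda I)^{-1}(B_f+W_f/2)\},\qquad\lambda>0.
$$

### 3.2 Feature suppression among independent factors

Following Wu et al. (2026), let $\mathcal H(f)$ be the space of linear readouts $\langle a,f-\mathbb Ef\rangle$. A centered target $h$ is *suppressed* if its readout error

$$
e_h(f)=\inf_{g\in\mathcal H(f)}\mathbb E\{h(X)-g(X)\}^2
$$

is positive. A $\sigma$-field $\mathcal G\subseteq\sigma(X)$ is *sufficient* if $U\perp X\mid\mathcal G$. The smallest one is the *central* $\sigma$-field (Lee, Li and Chiaromonte, 2013). Equalities hold modulo null sets.

A model has *independent factors* if $U=(U_1,\dots,U_k)$, $X=(X_1,\dots,X_k)$, and the triples $(U_i,X_i,X_i')$ are independent models. A factor may be high-dimensional, with any internal dependence. The learner may observe only $\Gamma(X)$ for an unknown measurable injection $\Gamma$. Since $\Gamma$ has a measurable inverse on its range, we omit it from the notation. The criterion below does not use the factorization.

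## 4. The Fisher Similarity Criterion

### 4.1 Formulation and Objective

The network outputs an embedding $f(x)$ and a scalar offset $b(x)$. They define the *similarity*

$$
S(x,x')=\langle f(x),f(x')\rangle+b(x)+b(x').
$$

The choices $b=0$ and $b=-\|f\|^2/2$ give the inner product and minus half the squared distance. We allow $f$ to take values in any separable Hilbert space, and require $\mathbb E\|f\|^4<\infty$ and $\mathbb Eb^2<\infty$. Similarities form a convex cone, because concatenating encoders adds them. A translation of $f$ can be absorbed into $b$.

The mean separation of positive and negative pairs is

$$
D(S)=\mathbb ES(X,X')-\mathbb ES(X,\widetilde X)=\operatorname{tr}B_f.
$$

The *Fisher similarity criterion* is

$$
F(S)=2D(S)-\operatorname{Var}S(X,X'). \tag{2}
$$

Maximizing over the scale of $S$ gives the Fisher ratio $D(S)^2/\operatorname{Var}S$. Unless stated otherwise, moments of similarities are taken under $P_+$.

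The *value* of a model is $V=\sup_SF(S)$. When $V<\infty$, the *deficit* of $S$, or of $(f,b)$, is $V-F(S)$. An encoder $f$ is *optimal* if $(f,b)$ has deficit zero for some $b$.

### 4.2 Population Optimum and Finite-Batch Theory

For $N\ge2$ sources with embeddings $z_i,z_i'$ and positive-pair similarities $s_i$, define

$$
\widehat F_N=\frac{2}{N-1}\sum_{i=1}^N\langle z_i-\bar z,\,z_i'-\bar z'\rangle-\frac1{N-1}\sum_{i=1}^N(s_i-\bar s)^2. \tag{3}
$$

Both terms are unbiased sample covariances, so $\mathbb E\widehat F_N=F$. Every population statement below is therefore an exact statement about the expected minibatch objective, at every batch size.

**Theorem 4.1 (Direct-sum theorem).** *Suppose the model has independent factors with finite values $V_1,\dots,V_k$. Then $V=V_1+\dots+V_k$. An encoder $f$ is optimal if and only if*

$$
f(X)-\mathbb Ef=f_1(X_1)+\dots+f_k(X_k),
$$

*where each $f_i$ is a centered optimal encoder for factor $i$ alone, and the $f_i$ take values in mutually orthogonal subspaces. In that case*

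$$
\mathcal H(f)=\mathcal H(f_1)\oplus\dots\oplus\mathcal H(f_k),
$$

*and $f_i\ne0$ if and only if $X_i$ is not independent of $U_i$.*

Whatever is learned from a factor in isolation is thus learned, with the same geometry and zero readout error, in the presence of the others. No output coordinate is spent on interactions between factors. Supplement Section S2 contains the proof.

If factor $i$ has an optimal encoder of dimension $d_i$, the theorem describes all maximizers over $\mathbb R^d$-valued encoders for every $d\ge\sum_id_i$. A factor with $m$ possible views, all of whose pairs have positive probability, has finite value and $d_i\le m-1$ (Lemma S3).

The criterion also removes all variation outside the central $\sigma$-field.

**Proposition 4.2 (Central projection).** *Let $\mathcal G$ be sufficient. Let $\bar S$ be the similarity of $\bar f=\mathbb E(f\mid\mathcal G)$ and $\bar b=\mathbb E(b\mid\mathcal G)$. Then*

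$$
F(\bar S)\ge F(S)+\|\operatorname{Cov}(f-\bar f)\|_{\mathrm{HS}}^2 .
$$

*In particular, an optimal encoder is measurable with respect to every sufficient $\sigma$-field.*

The corresponding result for FCL requires $B_f\succeq\lambda I$ (Wu et al., 2026, Theorem 4.3). No signal condition is needed here. The proof is in Supplement Section S1.

### 4.3 Signal Recovery by Approximate Maximizers

Single out a target factor, numbered 1, and group all remaining factors as factor 2. Assume that both have finite value and that, for some $c,\gamma\in(0,1]$,

$$
P_{1,+}\ge c\,P_1\otimes P_1,\qquad K_2\preceq(1-\gamma)I\ \text{ on }L_0^2(P_2). \tag{4}
$$

The first condition concerns the target factor only. The second says that no remaining feature has correlation above $1-\gamma$ across views. It holds for a product whenever it holds for each factor, so $\gamma$ does not deteriorate with their number.

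**Theorem 4.3 (Linear recovery from the deficit).** *Assume (4). Let $g:\mathcal X_1\to\mathbb R^{d_1}$ be a centered encoder of factor 1 with $B_g\succ0$, whose deficit in that factor, for some offset, is $\delta_g$. Let $(f,b)$ have deficit $\delta$ in the full model, with $\|f\|\le R$. Then for every $\theta\in\mathbb R^{d_1}$,*

$$
e_{\theta^\top g}(f)\le\frac{\max\{4/c,\,R^2\}}{\gamma}\;\theta^\top B_g^{-1}\theta\;(\delta+\delta_g). \tag{5}
$$

The bound requires no eigenvalue separation, and the remaining factors may carry any number of features more stable than the target. If $g$ is optimal with linearly independent coordinates, then $\delta_g=0$ and $B_g\succ0$ holds automatically (Lemma S2).

**Corollary 4.4 (Finite samples).** *In the setting of Theorem 4.3, let $\mathfrak F$ be a finite class of pairs with $\|f\|\le R$ and $|b|\le R^2$, where $R\ge1$. Let $\delta_{\mathfrak F}$ be its smallest deficit. Suppose $(\hat f,\hat b)$ maximizes $\widehat F_n$ over $\mathfrak F$ to within $\eta$, using $n\ge2$ sources. With probability at least $1-\alpha$, the bound (5) holds for $\hat f$ with*

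$$
\delta=\delta_{\mathfrak F}+\eta+52R^4\sqrt{\frac{\log(2|\mathfrak F|/\alpha)}{n-1}}.
$$

If each of $k$ factors has a uniformly bounded optimal pair, their direct sum has $R^2=O(k)$. For a fixed target and fixed $\gamma$, the statistical part of the readout error is then $O\big(k^3\sqrt{\log|\mathfrak F|/n}\big)$. The information shared by the views may meanwhile grow linearly in $k$. Both results are proved in Supplement Section S3.

A weaker guarantee holds for arbitrarily dependent source attributes.

**Proposition 4.5 (Dependent attributes).** *Let $V<\infty$ and $X=(X_0,Y)$, where $X_0=\mu(U)+\xi$. Suppose the noise $\xi$ is nondegenerate and independent of $(U,Y)$, and that $\mu(U)$ and $\xi$ have finite fourth moments. Every pair $(f,b)$ that depends on $Y$ alone has deficit at least*

$$
4\{\operatorname{Var}\mu(U)\}^2\big/\operatorname{Var}\{(\xi-\xi')^2\}.
$$

The cost of ignoring $X_0$ therefore does not vanish when $Y$ nearly identifies the source. The proof is in Supplement Section S1.

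### 4.4 Uniqueness of the Criterion

A *pairwise loss* has the form

$$
L(S)=\mathbb E\,\phi\{S(X,X')\}+\mathbb E\,\chi\{S(X,\widetilde X)\}.
$$

Call it *regular* if the following conditions hold.

- The functions $\phi,\chi$ are convex and real analytic on $\mathbb R$.
- At some point $s_0$, we have $-\phi'(s_0)=\chi'(s_0)>0$ and $\phi''(s_0)+\chi''(s_0)>0$.
- The derivatives $\phi',\chi'$ are $O(e^{\varepsilon|s|})$ for every $\varepsilon>0$.

The second condition says that attraction and repulsion balance nondegenerately at some similarity. The logistic loss, the spectral loss and the losses of Tsai et al. (2021) are regular.

An encoder is *$L$-optimal* if, with some offset, it minimizes $L$ over all similarities. Call $L$ *additive* if, for any two finite models with positive pair probabilities, the concatenation of $L$-optimal encoders is $L$-optimal for their independent product.

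**Theorem 4.6 (Characterization).** *A regular pairwise loss is additive if and only if $\phi$ is quadratic and $\chi$ is affine. In that case its optimal encoders are those of (2), up to a fixed scale factor.*

Within this class, requiring that an independent factor leave the embedding of another factor unchanged forces Fisher's criterion. The proof is in Supplement Section S4.

### 4.5 Computational Cost

Apart from the network passes, evaluating (3) takes $O(Nd)$ time and memory. Negative pairs enter only through the batch means. The direct implementations of FCL and SimCLR take $O(Nd^2+d^3)$ and $O(N^2d)$ time, respectively.

## 5. Explicit Models

### 5.1 Gaussian and Categorical Factors

A *Gaussian factor* of strength $\rho\in(0,1)$ has $U\sim N(0,\rho)$ and $X\mid U\sim N(U,1-\rho)$. A *categorical factor* of strength $\rho\in(0,1)$ has a source with any positive law $\nu$ on $m$ letters. A view keeps the letter with probability $\sqrt\rho$ and otherwise redraws it from $\nu$.

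**Corollary 5.1 (Exact recovery of the central $\sigma$-field).** *Take finitely many independent Gaussian and categorical factors of arbitrary strengths, together with an arbitrary independent nuisance factor that is redrawn in each view. Let $d_0$ be the number of Gaussian factors plus $\sum_i(m_i-1)$, summed over the categorical factors.*

*For every $d\ge d_0$, the maximum of $F$ over $\mathbb R^d$-valued encoders is attained. For every maximizer, $\mathcal H(f)$ is exactly the span of the Gaussian coordinates and the centered category indicators, and $\sigma(f)$ is the central $\sigma$-field.*

### 5.2 An Exponential Separation from Scatter Criteria

**Theorem 5.2.** *Consider the model (1).*

1. *If $d\le\binom{k}{k/2}$, then for every $\mathbb R^d$-valued encoder there is another with the same $(\mathbb Ef,B_f,W_f)$ and with $e_{X_0}=1$. Hence any scatter criterion that has an optimizer has one that is uncorrelated with $X_0$.*
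2. *If $d\le\sum_{j=1}^{k/2-1}\binom kj$, every maximizer of $J$ subject to $\operatorname{Cov}(f)=I_d$ is independent of $X_0$.*
3. *For every $d\ge k+1$, the criterion $F$ has an optimal pair with $\|f\|\le k$ and $b=0$, and every maximizer recovers all $k+1$ signs linearly. Any pair with $\|f\|\le k$ and deficit $\delta$ has $e_{X_0}(f)\le\frac92k^3\delta$.*

By part 1, no change of ridge, normalization or weighting of the scatter matrices can give FCL the guarantee in part 3. Both results of this section are proved in Supplement Section S5.

## 6. Conclusions

Applied to similarities, Fisher's criterion represents independent factors separately, with a width that adds over factors and a polynomial sample size. It is the only regular pairwise loss that does so exactly.

Some restriction on perfectly shared factors is unavoidable. Suppose one factor is an atomless variable copied into both views, and another is atomless private noise. The first can generate a fresh source, and the second a view of that source. Every encoder then has a counterpart that ignores all other factors and produces the same law of embedded pairs. No criterion based on that law can distinguish the two.

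The results have further limits. The recovery theorems require independence between factors, and sufficiency within a single factor is proved only for the families of Section 5.1. Theorem 4.6 concerns exact additivity and makes no claim about exponentially growing losses. We have not optimized the polynomial exponents, analyzed training dynamics or run experiments.

## Supplementary Material

Throughout, $G_r(x,x')=\langle r(x),r(x')\rangle$, and $\|\cdot\|_2$ denotes the $L^2$ norm.

### S1. Basic Properties of the Criterion

**Lemma S1.** *If $S,\widetilde S$ have deficits $\delta,\tilde\delta$, then $\operatorname{Var}(S-\widetilde S)\le2(\delta+\tilde\delta)$. If also $P\otimes P\ll P_+$, any two centered optimal encoders differ by a linear isometry of their closed spans.*

*Proof.* The midpoint is a similarity, so

$$
V\ge F\{(S+\widetilde S)/2\}=\tfrac12F(S)+\tfrac12F(\widetilde S)+\tfrac14\operatorname{Var}(S-\widetilde S).
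$$

This is the first claim. For two optima, $S-\widetilde S$ is constant $P_+$-almost surely, hence $P\otimes P$-almost surely. Centering in each argument gives $G_f=G_{\tilde f}$. The map $\mathbb E(f\psi)\mapsto\mathbb E(\tilde f\psi)$, for $\psi\in L^2(P)$, therefore preserves inner products. Its continuous extension sends $f$ to $\tilde f$. ∎

**Lemma S2.** *Let $S$ be the similarity of $(f,b)$. If $\mathbb E\|r\|^4<\infty$ and $Tr=0$, then*

$$
\operatorname{Cov}(S,G_r)\ge\|\mathbb E(f\otimes r)\|_{\mathrm{HS}}^2.
$$

*Consequently, a centered optimal encoder $g$ with finitely many linearly independent coordinates has $B_g\succ0$.*

*Proof.* Since $\mathbb E\{r(X')\mid U,X\}=0$, the variable $G_r$ has mean zero and is orthogonal to $b(X)$. By symmetry it is orthogonal to $b(X')$. Conditional independence and Jensen's inequality give

$$
\operatorname{Cov}(S,G_r)=\mathbb E(G_fG_r)=\mathbb E\|\mathbb E(f\otimes r\mid U)\|_{\mathrm{HS}}^2\ge\|\mathbb E(f\otimes r)\|_{\mathrm{HS}}^2.
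$$

For the second claim, let $S$ be an optimal similarity with encoder $g$. Suppose $\theta^\top B_g\theta=0$ for a unit vector $\theta$, and put $h=\theta^\top g$, so that $Th=0$. For $t\ge-1$, the function $S+tG_h$ is a similarity with the same $D$. Optimality at $t=0$ gives $\operatorname{Cov}(S,G_h)=0$. Hence $\mathbb E(gh)=0$ and $h=0$, a contradiction. ∎

**Lemma S3.** *(a) If $V<\infty$, then $I-K$ is injective on $L_0^2(P)$.*

*(b) Suppose there are $m<\infty$ views and $\kappa=dP_+/d(P\otimes P)>0$. With $w=1-1/\kappa$,*

$$
F(S)=\operatorname{Var}w-\operatorname{Var}(S-w). \tag{S1}
$$

*The value is finite and is attained in dimension $m-1$.*

*Proof.* (a) If $Kh=h$, then $h(X)=h(X')$ almost surely. Put $\tilde h=\arctan h$. For $t>0$, the similarity $-\frac t2\{\tilde h(x)-\tilde h(x')\}^2$ vanishes on positive pairs and has $F=2t\operatorname{Var}\tilde h$. Thus $V<\infty$ forces $h$ to be constant.

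(b) We have $\mathbb Ew=0$ and $D(S)=\mathbb E(wS)$, which gives (S1). Similarities are the symmetric matrices whose double centering is positive semidefinite. They form a closed convex cone containing the constants, so the $L^2(P_+)$ projection of $w$ on this cone is optimal. Its centered Gram matrix has rank at most $m-1$. ∎

*Proof of Proposition 4.2.* Put $r=f-\bar f$ and $\beta=b-\bar b$. By sufficiency, $r$ and $\beta$ have mean zero given $(\mathcal G,U)$, and hence given $(\mathcal G,U,X')$. In particular $Tr=0$ and $D(\bar S)=D(S)$.

Let $\mathcal G'$ be the copy of $\mathcal G$ in the second view. Write $S=\bar S+A+A'+G_r$, where

$$
A=\langle r(X),\bar f(X')\rangle+\beta(X)
$$

and $A'$ is the same expression with the views exchanged. Given $(\mathcal G,X')$, the terms $A,G_r$ have mean zero and the terms $\bar S,A'$ are known. Given $(X,\mathcal G')$, the terms $A',G_r$ have mean zero and $\bar S,A$ are known. The four terms are therefore uncorrelated, and $\operatorname{Var}S\ge\operatorname{Var}\bar S+\operatorname{Var}G_r$. Lemma S2 with $S=G_r$ gives $\operatorname{Var}G_r\ge\|\operatorname{Cov}(r)\|_{\mathrm{HS}}^2$. ∎

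*Proof of Proposition 4.5.* The similarity $S_0=-\frac12(x_0-x_0')^2$ has $D(S_0)=\operatorname{Var}\mu(U)$. On positive pairs it equals $-\frac12(\xi-\xi')^2$, which is nonconstant and independent of $(Y,Y')$. If $S$ depends only on $(Y,Y')$, then for $t\ge0$,

$$
V\ge F(S+tS_0)=F(S)+2tD(S_0)-t^2\operatorname{Var}S_0.
$$

Maximizing over $t$ proves the bound. ∎

### S2. The Direct-Sum Theorem

A square-integrable function $q$ of two independent variables has the orthogonal decomposition $q=\mathbb Eq+q_1+q_2+q_{12}$. Here $q_i$ is the centered conditional mean given variable $i$, and the interaction $q_{12}$ has mean zero given either variable.

Consider two factors. Apply this decomposition to $m=Tf$ as a function of $(U_1,U_2)$. Also put

$$
S_i=\mathbb E(S\mid X_i,X_i'),\qquad S_{12}=S-S_1-S_2+\mathbb ES.
$$

Write $D_i,F_i$ for the functionals of factor $i$.

**Lemma S4 (Decomposition of the criterion).** *Each $S_i$ is a similarity of factor $i$, and*

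$$
F(S)=F_1(S_1)+F_2(S_2)-2\|m_{12}\|_2^2-\|S_{12}\|_2^2. \tag{S2}
$$

*Proof.* Let $f$ take values in $\mathbb H$. Define an encoder of factor 1, with values in the separable Hilbert space $L^2(P_{U_2};\mathbb H)$, by

$$
\Phi(x_1)(u_2)=\mathbb E\{f(x_1,X_2)\mid U_2=u_2\}.
$$

Since $X_2$ and $X_2'$ are independent given $U_2$,

$$
S_1(x_1,x_1')=\langle\Phi(x_1),\Phi(x_1')\rangle+\mathbb Eb(x_1,X_2)+\mathbb Eb(x_1',X_2). \tag{S3}
$$

The moment conditions follow from Jensen's inequality, so $S_1$ is a similarity. Moreover $\mathbb E\{\Phi(X_1)\mid U_1=u_1\}=m(u_1,\cdot)$. Thus

$$
D_1(S_1)=\|m-\mathbb E(m\mid U_2)\|_2^2=\|m_1\|_2^2+\|m_{12}\|_2^2,
$$

and likewise for factor 2. Orthogonality gives

$$
D(S)=D_1(S_1)+D_2(S_2)-\|m_{12}\|_2^2,\qquad
\operatorname{Var}S=\operatorname{Var}S_1+\operatorname{Var}S_2+\|S_{12}\|_2^2.
$$

Substituting in (2) proves (S2). ∎

*Proof of Theorem 4.1.* By induction it suffices to treat $k=2$. Lemma S4 gives $V\le V_1+V_2$. For an orthogonal sum of single-factor encoders with summed offsets, the similarities are independent and both terms of $F$ add. This proves $V=V_1+V_2$ and the "if" direction. It also turns (S2) into

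$$
\delta=\delta_1+\delta_2+2\|m_{12}\|_2^2+\|S_{12}\|_2^2, \tag{S4}
$$

where $\delta,\delta_1,\delta_2\ge0$ are the deficits of $S,S_1,S_2$.

Now let $(f,b)$ have deficit zero, with $\mathbb Ef=0$. By (S4), both $S_i$ are optimal, $m_{12}=0$ and $S_{12}=0$. Decompose $f=f_1+f_2+r$ as a function of $(X_1,X_2)$. Then $Tr=m_{12}=0$.

*Step 1: the interaction $r$ vanishes.* Put $\Psi(x_1)(u_2)=\mathbb E\{r(x_1,X_2)\mid U_2=u_2\}$. Then

$$
G_\Psi=\mathbb E(G_r\mid X_1,X_1'),\qquad D_1(G_\Psi)=\|Tr\|_2^2=0.
$$

In (S3) we have $\Phi(x_1)=f_1(x_1)+\{m_2+\Psi(x_1)\}$. The first summand is constant in $u_2$ and the second has mean zero in $u_2$, so they lie in orthogonal subspaces. The vector $m_2$ does not depend on $x_1$. Hence

$$
S_1=G_{f_1}+G_\Psi+\beta(x_1)+\beta(x_1') \tag{S5}
$$

for some $\beta\in L^2(P_1)$.

For $t\ge-1$, the function $S_1+tG_\Psi$ is therefore a similarity with the same $D_1$. Optimality at $t=0$ gives

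$$
\operatorname{Cov}(S_1,G_r)=\operatorname{Cov}(S_1,G_\Psi)=0.
$$

By symmetry $\operatorname{Cov}(S_2,G_r)=0$. Since $S_{12}=0$, it follows that $\operatorname{Cov}(S,G_r)=0$. Lemma S2 now gives $0=\mathbb E(f\otimes r)=\mathbb E(r\otimes r)$. Thus $r=0$, and (S5) shows that $f_1$ is optimal for factor 1. The same holds for $f_2$.

*Step 2: the two ranges are orthogonal.* Let $\pi(x_1,x_2)=\langle f_1(x_1),f_2(x_2)\rangle$, and let $b_{12}$ be the interaction part of $b$. Both belong to $L_0^2(P_1)\otimes L_0^2(P_2)$. The equation $S_{12}=0$ reads

$$
\pi(X_1,X_2')+\pi(X_1',X_2)+b_{12}(X_1,X_2)+b_{12}(X_1',X_2')=0.
$$

Let $K_i$ act on coordinate $i$. Conditioning on $(X_1,X_2)$ gives

$$
(K_1+K_2)\pi+(I+K_1K_2)b_{12}=0.
$$

Exchanging $X_1$ and $X_1'$ preserves the joint law, and gives the same equation with $\pi$ and $b_{12}$ exchanged. The sum and difference of the two equations are

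$$
(I+K_1)(I+K_2)(b_{12}+\pi)=0,\qquad(I-K_1)(I-K_2)(b_{12}-\pi)=0.
$$

The first operator is injective because $K_i\succeq0$. The second is injective on $L_0^2(P_1)\otimes L_0^2(P_2)$ by Lemma S3(a). Therefore $\pi=0$, and

$$
\operatorname{tr}\{\operatorname{Cov}(f_1)\operatorname{Cov}(f_2)\}=\mathbb E\pi^2=0.
$$

The two covariance operators have orthogonal ranges, whose closures contain $f_1$ and $f_2$ almost surely. This proves the decomposition and the formula for $\mathcal H(f)$.

*Step 3: exactly the informative factors appear.* If $X_i$ is not independent of $U_i$, some bounded centered $h$ has $T_ih\ne0$. Then

$$
F_i(tG_h)=2t\|T_ih\|_2^2-t^2\operatorname{Var}G_h>0
$$

for small $t>0$. So $V_i>0$, which forces $f_i\ne0$. If $X_i$ is independent of $U_i$, the trivial $\sigma$-field is sufficient, and Proposition 4.2 gives $f_i=0$. ∎

### S3. Signal Recovery and Finite Samples

*Proof of Theorem 4.3.* Put $h=\theta^\top g$ and $A=\theta^\top B_g^{-1}\theta$. Define

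$$
a=\theta^\top B_g^{-1}T_1g,\qquad\psi=T_1^*a.
$$

These are centered functions of $U_1$ and $X_1$, respectively. They satisfy $\mathbb E\psi^2\le\mathbb Ea^2=A$ and $\mathbb E(g\psi)=\theta$. Let

$$
v(u_2)=\mathbb E\{f(X)\psi(X_1)\mid U_2=u_2\}=\mathbb E\{m(U_1,u_2)a(U_1)\},
$$

and $\bar v=\mathbb Ev(U_2)$. We will use $\bar v$ as the readout vector. Since $a$ is centered, $v-\bar v=\mathbb E(m_{12}a\mid U_2)$. The Cauchy–Schwarz inequality gives

$$
\|v-\bar v\|_2^2\le A\|m_{12}\|_2^2. \tag{S6}
$$

Let $S_g$ be the similarity of $g$ with deficit $\delta_g$. Let $\Delta$ be $S-S_g-S_2$ minus its mean. Then $\Delta$ is the orthogonal sum of $S_{12}$ and the centered version of $S_1-S_g$. By Lemma S1,

$$
\mathbb E\Delta^2\le2(\delta_1+\delta_g)+\|S_{12}\|_2^2. \tag{S7}
$$

Let $Q$ be the law under which $X_1$, $X_1'$ and $(U_2,X_2,X_2')$ are independent, each with its original distribution. The law of $(X,U_2)$ is unchanged under $Q$, and (4) gives $\mathbb E_Q\Delta^2\le\mathbb E\Delta^2/c$. Set

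$$
Z=\mathbb E_Q\{\Delta\,\psi(X_1')\mid X,U_2\}.
$$

By the conditional Cauchy–Schwarz inequality, $\mathbb EZ^2\le A\,\mathbb E\Delta^2/c$.

To evaluate $Z$, note that terms of $\Delta$ not involving $X_1'$ contribute zero, because $\psi$ is centered. The offsets of the second view contribute a function $\beta(U_2)$. The inner products $G_f$ and $G_g$ contribute $\langle f(X),v(U_2)\rangle$ and $h(X_1)$, respectively. Therefore

$$
Z=\langle f(X),v(U_2)\rangle-h(X_1)+\beta(U_2).
$$

The readout residual $H=\langle f,\bar v\rangle-h$ thus satisfies $H+\beta(U_2)=Z-\langle f,v-\bar v\rangle$. Using (S6), (S7) and then (S4),

$$
\begin{aligned}
\mathbb E\operatorname{Var}(H\mid U_2)&\le2\mathbb EZ^2+2R^2\|v-\bar v\|_2^2\\
&\le A\Big\{\frac4c(\delta_1+\delta_g)+\frac2c\|S_{12}\|_2^2+2R^2\|m_{12}\|_2^2\Big\}\\
&\le A\max\{4/c,R^2\}(\delta+\delta_g).
\end{aligned}
$$

Finally, $\mathbb E(H\mid U_2)=T_2\,\mathbb E(H\mid X_2)$. The second condition in (4) gives

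$$
\operatorname{Var}\mathbb E(H\mid U_2)\le(1-\gamma)\operatorname{Var}\mathbb E(H\mid X_2)\le(1-\gamma)\operatorname{Var}H.
$$

Hence $e_h(f)\le\operatorname{Var}H\le\gamma^{-1}\mathbb E\operatorname{Var}(H\mid U_2)$, which proves (5). ∎

*Proof of Corollary 4.4.* The statistic (3) is a U-statistic of order two with kernel

$$
\langle z_i-z_j,z_i'-z_j'\rangle-\tfrac12(s_i-s_j)^2.
$$

Since $|s_i|\le3R^2$, the kernel lies in an interval of length $8R^2+18R^4\le26R^4$. For a kernel with range of length $\ell$, the inequality of Hoeffding (1963) states that

$$
\Pr(|\widehat F_n-F|\ge t)\le2\exp(-2\lfloor n/2\rfloor t^2/\ell^2).
$$

By a union bound, with probability at least $1-\alpha$,

$$
\max_{\mathfrak F}|\widehat F_n-F|\le26R^4\sqrt{\log(2|\mathfrak F|/\alpha)/(n-1)}.
$$

The deficit of $(\hat f,\hat b)$ is at most $\delta_{\mathfrak F}+\eta$ plus twice this quantity. Theorem 4.3 completes the proof. ∎

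### S4. Characterization of Additive Losses

Put $p=-\phi'$ and $q=\chi'$. We may shift the similarity, and rescale the similarity and the loss by positive constants. These operations multiply all optimal encoders by one fixed scalar and preserve additivity. We can therefore assume

$$
p(0)=q(0)=1,\qquad q'(0)-p'(0)=1. \tag{S8}
$$

If $\phi$ is quadratic and $\chi$ is affine, then $p=1-s$ and $q=1$. Up to a constant, $L=\frac12\mathbb ES^2-D(S)$, whose minimum over constant shifts of $S$ is $-F(S)/2$. Additivity follows from Theorem 4.1.

For the converse, assume that $L$ is additive. Near zero let $\omega=q/p$, so that $\omega(0)=\omega'(0)=1$.

**Invariant models.** Let views be uniform on $\{\pm1\}^n$, with pair density ratio $\kappa(y)>0$ depending on the coordinatewise product $y=xx'$. In this section $\mathbb E$ is the uniform average over $y$. Write $y^A=\prod_{i\in A}y_i$ and $\hat\kappa_A=\mathbb E(\kappa y^A)$.

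A function $\kappa$ with mean one defines such a model whenever $\hat\kappa_A\ge0$ for all $A$ and $\sum_{A\ne\emptyset}\sqrt{\hat\kappa_A}<1$. To see this, take $U$ uniform and $X=U\xi$, where $\xi$ has density $\sum_A\sqrt{\hat\kappa_A}\,y^A$.

For each $\kappa>0$, the function $\kappa\phi+\chi$ is convex, analytic and not affine, hence strictly convex. A minimizer of $L$ is therefore unique. By sign symmetry it has the form $s(xx')$. Such a function is a similarity exactly when $\hat s_A\ge0$ for all $A\ne\emptyset$. With $\Lambda=q(s)-\kappa p(s)$, it is the minimizer if and only if

$$
\hat\Lambda_\emptyset=0,\qquad\hat\Lambda_A\ge0\ \text{ and }\ \hat\Lambda_A\hat s_A=0\quad(A\ne\emptyset). \tag{S9}
$$

Necessity follows by varying each $\hat s_A$. For sufficiency, note that $\Lambda(xx')$ is the gradient of $L$. Under (S9) it is positive semidefinite with zero row sums. Its inner product with any similarity is then nonnegative, and with $s$ it is zero.

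If two invariant models have minimizers $s_1,s_2$, additivity says that their product has a minimizer $s_1+s_2+b(x)+b(x')$. This must be constant on the diagonal $x=x'$, so $b$ is constant.

**Step 1: an identity for every invariant minimizer.** Consider a single sign with density ratio $1+\rho y_0$, for small $\rho>0$. By (S9), its minimizer is $\omega^{-1}(1+\rho y_0)$. This is a constant plus $\sigma y_0$, where $\sigma=\rho+O(\rho^3)$.

Take its product with an invariant model $\kappa$ that has minimizer $s$. The product has minimizer $\tilde s=s+\sigma y_0+\tau$ for a constant $\tau$. The first condition in (S9) is

$$
\mathbb E\{q(\tilde s)-\kappa(1+\rho y_0)p(\tilde s)\}=0.
$$

The left side is increasing in $\tau$. As $\rho\to0$, it converges to a strictly increasing function of $\tau$ that vanishes at zero. Hence $\tau\to0$.

Since $\sigma>0$, the condition for the character $y_0$ is

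$$
\mathbb E\{y_0q(\tilde s)-\kappa(y_0+\rho)p(\tilde s)\}=0.
$$

Divide by $\rho$ and let $\rho\to0$ to obtain

$$
\mathbb E\big[q'(s)-\kappa\{p'(s)+p(s)\}\big]=0. \tag{S10}
$$

**Step 2: $\omega''(0)\ge1$.** The product of two such signs has $\kappa=(1+\rho y_1)(1+\rho y_2)$ and minimizer $s=\tau+\sigma(y_1+y_2)$. The same monotonicity argument gives $\tau\to0$. We have $\Lambda=p(s)\{\omega(s)-\kappa\}$ and

$$
\omega(s)-\kappa=\tau+\tfrac12\omega''(0)s^2-\rho^2y_1y_2+O(\rho^3+|\tau|^3).
$$

The equation $\mathbb E\Lambda=0$ gives $\tau=O(\rho^2)$. It follows that $\hat\Lambda_{\{1,2\}}=\{\omega''(0)-1\}\rho^2+O(\rho^3)$. This must be nonnegative, so $\omega''(0)\ge1$.

**Step 3: test models.** On $\{\pm1\}^3$, put

$$
\zeta=y_1y_2y_3,\qquad\ell=y_1+y_2+y_3+y_1y_2+y_1y_3+y_2y_3.
$$

Where $\zeta=-1$ we have $\ell=0$. At the other four points, $\ell$ takes the values $6,-2,-2,-2$. Thus $\mathbb E\ell=\mathbb E\zeta\ell=0$, and

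$$
\mathbb E\ell^j=\mathbb E\zeta\ell^j=\{6^j+3(-2)^j\}/8>0\qquad(j\ge2). \tag{S11}
$$

For small $\varepsilon>0$ and $t\in\{0,\varepsilon^3\}$, define

$$
s=\tau+\varepsilon\ell,\qquad\kappa=\{q(s)-t\zeta\}/p(s).
$$

The implicit function theorem provides $\tau=O(\varepsilon^2)$ with $\mathbb E\kappa=1$. Then $\hat\kappa_A=\varepsilon+O(\varepsilon^2)$ for $|A|\in\{1,2\}$, and

$$
\hat\kappa_{\{1,2,3\}}=3\omega''(0)\varepsilon^2+O(\varepsilon^3),
$$

which is positive by Step 2. So $\kappa$ defines an invariant model. Here $\Lambda=t\zeta$ satisfies (S9), so $s$ is its minimizer and (S10) applies.

**Step 4: two differential equations.** For a constant $\mu$, define near zero

$$
\Theta=\frac{p'+p-\mu}{p},\qquad M=q'-\mu-q\Theta=q'-\omega(p'+p)+\mu(\omega-1).
$$

By (S8), $M(0)=0$. Since $\omega'(0)=1$, we can choose $\mu$ so that $M'(0)=0$. In the test models, $\mathbb E\kappa=1$ and $\kappa p(s)=q(s)-t\zeta$. Hence (S10) becomes

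$$
\mathbb EM(s)+t\,\mathbb E\{\zeta\Theta(s)\}=0.
$$

Take $t=0$. If $M$ had a first nonzero Taylor coefficient $M_j$, then $j\ge2$ and

$$
\mathbb EM(s)=M_j\varepsilon^j\,\mathbb E\ell^j+O(\varepsilon^{j+1}).
$$

This is nonzero for small $\varepsilon$ by (S11). Therefore $M\equiv0$.

Taking $t=\varepsilon^3$ now gives $\mathbb E\{\zeta\Theta(s)\}=0$. The affine part of $\Theta$ contributes nothing to this average. By (S11), the same argument excludes a first nonzero Taylor coefficient of order two or more. So $\Theta(s)=\alpha+\beta s$ for constants $\alpha,\beta$, and

$$
q'=(\alpha+\beta s)q+\mu,\qquad p'=(\alpha-1+\beta s)p+\mu.
$$

By analyticity, these equations hold on all of $\mathbb R$.

**Step 5: solving the equations.** Convexity gives $q'\ge0$, so $q\ge1$ on $[0,\infty)$. If $\beta<0$, the first equation makes $q'$ negative for large $s$. If $\beta>0$, then $q'/q\to\infty$, which violates the growth condition. Thus $\beta=0$.

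Differentiating the two equations gives

$$
q'(s)=q'(0)e^{\alpha s},\qquad p'(s)=p'(0)e^{(\alpha-1)s}.
$$

The growth condition forces $\alpha q'(0)=(\alpha-1)p'(0)=0$. Hence at most one of $q'(0),p'(0)$ is nonzero, and both $p$ and $q$ are affine. By (S8), either $(p,q)=(1,1+s)$ or $(p,q)=(1-s,1)$. The first case is the spectral loss. It has $\omega''(0)=0$, contradicting Step 2. The second case is the assertion of Theorem 4.6. ∎

### S5. Proofs for the Explicit Models

*Proof of Corollary 5.1.* A categorical factor has $\kappa(x,x')=1-\rho+\rho\,\mathbf 1\{x=x'\}/\nu(x)$. Thus $w=1-1/\kappa$ is a constant plus $a_x\mathbf 1\{x=x'\}$, with every $a_x>0$. This is the similarity of a rescaled one-hot encoder, which is optimal by (S1). Its readout space is all of $L_0^2(P)$, and its centered version has dimension $m-1$.

For a Gaussian factor, let $p_\rho$ be the density of $(X,X')$, and put $w=\rho\,\partial_\rho\log p_\rho$. Then $\mathbb Ew=0$. Direct differentiation shows that $w$ is a similarity with a quadratic offset and encoder $\sqrt a\,x$, where

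$$
a=\rho(1+\rho^2)/(1-\rho^2)^2.
$$

Let $\hat f_j$ be the orthonormal Hermite coefficients of an arbitrary encoder. Mehler's formula gives $\mathbb ES=\sum_{j\ge0}\rho^j\|\hat f_j\|^2+2\mathbb Eb$. Differentiating in $\rho$,

$$
\mathbb E(wS)=\sum_{j\ge1}j\rho^j\|\hat f_j\|^2\ge\sum_{j\ge1}\rho^j\|\hat f_j\|^2=D(S).
$$

The differentiation is valid for polynomial $(f,b)$, and the identity extends by continuity in $L^4\times L^2$. Equality holds for $S=w$. Therefore

$$
F(S)\le\operatorname{Var}w-\operatorname{Var}(S-w)\le F(w),
$$

and $\sqrt a\,x$ is optimal.

In both cases Lemma S1 gives uniqueness up to isometry. The nuisance factor has value zero. Theorem 4.1 now gives attainment for $d\ge d_0$ and identifies $\mathcal H(f)$. It follows that $\sigma(f)$ is generated by the Gaussian and categorical coordinates, so it is sufficient. By Proposition 4.2, it is contained in every sufficient $\sigma$-field. ∎

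*Proof of Theorem 5.2.* Products of signs form an orthonormal eigenbasis of $K$, and their eigenvalues are the products of the correlations in (1). For centered coordinates, $(B_f)_{ij}=\langle f_i,Kf_j\rangle$ and $(B_f+W_f)_{ij}=\langle f_i,f_j\rangle$ in $L^2(P)$.

*Part 1.* The eigenspace for $1/2$ contains $X_0$ and the $\binom k{k/2}$ products of $k/2$ strong signs. The projections of the coordinates of $f$ on this eigenspace span at most $d$ dimensions. Some orthogonal map of the eigenspace therefore makes all of them orthogonal to $X_0$. Extend this map by the identity. It commutes with $K$ and fixes constants, so applying it to each coordinate preserves $(\mathbb Ef,B_f,W_f)$.

*Part 2.* Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $K$ on $L_0^2(P)$, and let $\theta_1\ge\dots\ge\theta_d$ be those of $B_f$. Under whitening, $W_f=I-B_f$, so as in Wu et al. (2026),

$$
J(f)=\sum_{i=1}^d\frac{1+\theta_i}{1+2\lambda-\theta_i}.
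$$

Each summand is strictly increasing in $\theta_i$. The min–max principle gives $\theta_i\le\mu_i$, with equality for the leading eigenfunctions. A maximizer therefore has $\operatorname{tr}B_f=\sum_{i\le d}\mu_i$.

Write $\operatorname{tr}B_f=\sum_j\mu_jt_j$, where $t_j\in[0,1]$ is the squared norm of the projection of the $j$th eigenfunction on $\mathcal H(f)$. Since $\sum_jt_j=d$, we must have $t_j=0$ whenever $\mu_j<\mu_d$. The bound on $d$ gives $\mu_d>1/2$, whereas every product containing $X_0$ has eigenvalue at most $1/2$. Hence $f$ is a function of $X_1,\dots,X_k$.

*Part 3.* By (S1), a sign with correlation $\rho$ has optimal encoder $\sqrt{\rho/(1-\rho^2)}\,x$ with $b=0$. Theorem 4.1 gives linear recovery of every sign.

Concavity gives $1-4^{-t}\ge t$ on $[0,1/2]$, so $1-\rho\ge1/k$ and $\rho/(1-\rho^2)\le k/2$. The direct sum thus has $\|f\|^2\le k^2/2+2/3\le k^2$.

Apply Theorem 4.3 with $g=\sqrt{2/3}\,X_0$, $c=1/2$, $\gamma=1/k$ and $R=k$. Here $B_g=1/3$, $\theta^2=3/2$ and $\delta_g=0$, so (5) gives $e_{X_0}(f)\le\frac92k^3\delta$. ∎
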